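# Necessary and sufficient conditions for uniform consistency of the error density estimator based on $L_1$-norm in linear model

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Kernel estimation of a density from directly observed data, initiated by Rosenblatt (1956) and Parzen (1962), is well understood. If the density is uniformly continuous and the window width $h$ tends to zero, uniform strong consistency is governed by the condition $nh/\log n\to\infty$; see Bertrand-Retali (1978). In regression the errors must be replaced by residuals, and it is natural to ask exactly how much this replacement costs.

Let

$$y_i=\boldsymbol x_i'\beta+e_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $e_1,e_2,\dots$ are i.i.d. with density $f$, distribution function $F$ and median zero. The design matrix $X=(\boldsymbol x_1,\dots,\boldsymbol x_n)'$ is nonrandom and has full column rank $p$, with $1\le p<n$. Both $X$ and $p$ may change with $n$. A least absolute deviations (LAD) estimator is a minimizer of

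$$b\longmapsto\sum_{i=1}^n|y_i-\boldsymbol x_i'b|. \tag{1.2}$$

We denote it by $\tilde\beta$. If there are several minimizers we take the lexicographically smallest; other choices are treated in section 5.2. With $\tilde e_i=y_i-\boldsymbol x_i'\tilde\beta$, a kernel $K$ and $h=h_n\to0$, put

$$\tilde f_n(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{\tilde e_i-x}h\Big),\qquad 
\check f_n(x)=\frac1{(n-p)h}\sum_{i:\,\tilde e_i\ne0}K\Big(\frac{\tilde e_i-x}h\Big). \tag{1.3}$$

The second estimator omits the $p$ residuals that vanish. This is an old device in LAD inference; see McKean and Schrader (1987).

After the work of Chai, Li and Tian (1991) on least squares residuals, Li (1995) proved uniform strong consistency of $\tilde f_n$ for fixed $p$, a bounded regular design and $\sqrt n\,h/\log n\to\infty$. She also obtained a rate and asymptotic normality. For fixed $p$, see further Koul (2002), and Kato (2012) on Powell's kernel estimator in quantile regression. Belloni, Chernozhukov, Chetverikov and Fernández-Val (2019) treat quantile regression with growing $p$, for i.i.d. regressors under eigenvalue and growth conditions. In nonparametric regression, Efromovich (2005) obtained oracle rates in integrated squared error, and Devroye, Felber, Kohler and Krzyżak (2012) proved $L_1$-consistency for random designs. Biases of order $p/n$ were found by Mammen (1996) in the empirical distribution of residuals, and by Bai, Mei, Wang and Xiong (2021) in the coverage of regression quantiles. We know of no earlier necessary and sufficient condition on $(p,h)$ for the estimators (1.3).

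In this paper we find such conditions. Suppose that $f$ is uniformly continuous with a unique median and that $K$ is a directly Riemann integrable density. Suppose also that either $E|e_1|<\infty$, in which case the design is arbitrary, or the largest leverage is $o(1/\log n)$, in which case no moment is needed. We prove that

$$\sup_x|\tilde f_n(x)-f(x)|\to0\ \text{ a.s.}\quad\Longleftrightarrow\quad \frac{nh}{p+\log n}\to\infty,$$

and that, whenever $p/n\to0$,

$$\sup_x|\check f_n(x)-f(x)|\to0\ \text{ a.s.}\quad\Longleftrightarrow\quad \frac{nh}{\log n}\to\infty .$$

Thus, once the zero residuals are removed, fitting any $o(n)$ parameters leaves the admissible window widths unchanged. Under further smoothness and positivity conditions on $f$ we also obtain rates and asymptotic normality.

The difficulty is the dependence of the residuals. The usual remedy is a bound uniform over all possible fits. It gives the sufficient condition $nh/(p\log n)\to\infty$ (section 5.2), which is adequate for fixed $p$ but not in general. We use instead the fact that the nonzero residuals are exactly independent given $\tilde\beta$ and their signs. This comes from the sign invariance and the factorization behind the finite sample density of Koenker and Bassett (1978), a density also exploited by Portnoy (2012). The conditional densities carry unbounded weights, and the main step is an exponential inequality for these weights that does not involve $X$ or $p$ (Lemma 4.3).

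Section 2 collects standard tools. Section 3 recalls the results of Li (1995) and lists our conditions. The main results are proved in section 4, and related topics are discussed in section 5. The examples of section 6 show that several of our conditions cannot be removed.

## 2. Preliminaries

We write $\|\cdot\|$ for the supremum norm of a function, $|\cdot|_2$ for the Euclidean norm and $\|\cdot\|_q$ for the $L_q$-norm of a random variable. The letters $c,C$ denote positive constants that do not depend on $n$, $p$, $h$ or $X$. Let $\zeta=(\zeta_1,\dots,\zeta_n)'$ consist of independent symmetric signs.

LEMMA 2.1. (*Exponential Inequalities; see* [4] *and* [19]).

(1) *If $N$ is a sum of independent indicators and $\mu=EN$, then $P(|N-\mu|>\sqrt{2\mu t}+t)\le2\exp(-t)$ for $t>0$.*

(2) *If $|a_j|_2\le\sigma$ for $j\le m$, then $\|\max_{j\le m}|a_j'\zeta|\|_q\le C\sigma\sqrt{q+\log m}$ for $q\ge1$.*

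(3) *For $I\subset\{1,\dots,n\}$ and $t>0$,*
$$P\Big(\sup_u\Big|\sum_{i\in I}\big(1\{e_i\le u\}-F(u)\big)\Big|>nt\Big)\le2\exp(-2nt^2).$$

LEMMA 2.2. (*Wenocur and Dudley* (1981), *with Sauer's lemma*). *Let $g$ be a fixed function and let $\phi$ range over a vector space of functions of dimension at most $d$. The sets $\{g+\phi>0\}$ cut at most $(3m/d)^d$ subsets out of any $m\ge d$ points.*

LEMMA 2.3. (*Symmetrization and Contraction;* [16], *Lemma* 6.3 *and Theorem* 4.12). *Let $\ell(z,\cdot)$ be $1$-Lipschitz with $\ell(z,0)=0$. For bounded $T\subset R^n$ and $q\ge1$,*
$$\Big\|\sup_{v\in T}\Big|\sum_i\big(\ell(e_i,v_i)-E\ell(e_i,v_i)\big)\Big|\Big\|_q\le4\Big\|\sup_{v\in T}|\zeta'v|\Big\|_q .$$

LEMMA 2.4. (*Dubhashi and Ranjan* (1998)). *Let $N_1,\dots,N_m$ be the numbers of points in $m$ disjoint sets, among finitely many independent, not necessarily identically distributed, random points. Then $P(\max_jN_j<k)\le\prod_jP(N_j<k)$.*

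## 3. Known results for fixed $p$ and basic conditions

We record the following for comparison. It is not used in our proofs.

THEOREM 3.1. (*Li* (1995), *Theorems* 4.3–4.5). *Let $p$ be fixed, $\sup_i|\boldsymbol x_i|_2<\infty$ and $X'X/n\to\Sigma>0$. Let $f$ be continuous and positive at $0$, and let $K$ be a bounded Riemann integrable density with compact support.*

(1) *If $f$ is uniformly continuous and $\sqrt n\,h/\log n\to\infty$, then $\|\tilde f_n-f\|\to0$ a.s.*

(2) *If $f$ is Lipschitz at $x$ and $h=n^{-1/4}$, then $\tilde f_n(x)-f(x)=O(n^{-1/4}\log n)$.*

(3) *If $f$ is Lipschitz and positive at $x$, $K$ is uniform, $nh^3\to0$ and $n^{5/12}h/\log n\to\infty$, then $\tilde f_n(x)$ is asymptotically normal.*

From now on $K$ is a bounded Borel probability density, $0<h\le1$ and $h\to0$. Let $V$ be the column space of $X$, let $\mathbf 1=(1,\dots,1)'$, and put

$$d_n=\max_{i\le n}\boldsymbol x_i'(X'X)^{-1}\boldsymbol x_i,\qquad f_h(x)=\int K(u)f(x+hu)\,du .$$

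Thus $f_h$ is the mean of the kernel estimator based on the true errors. We shall use the following conditions.

**(A)** Zero is the only median of $F$, and one of the following holds:

- (A1) $E|e_1|<\infty$;
- (A2) $d_n\log n\to0$.

**(B)** $f$ is continuous, and one of the following holds:

- (B1) $E|e_1|<\infty$ and $f>0$ everywhere;
- (B2) $d_n\log n\to0$ and $f(0)>0$.

**(S)** One of the following holds:

- (S1) $f$ is Lipschitz, in which case we put $r_n=(p/n)^{1/2}$;
- (S2) $f$ and $f'$ are Lipschitz and $\mathbf 1\in V$, in which case we put $r_n=p/n$.

**(K1)** $K$ is continuous almost everywhere and $\sum_{j\in Z}\sup_{[j,j+1]}K<\infty$.

**(K2)** $K$ is a finite linear combination of bounded unimodal densities. Here $k$ is called unimodal if every set $\{k>y\}$ is an interval.

Condition (B) implies (A). The design conditions of Theorem 3.1 give $d_n=O(1/n)$. For fixed $p$, (A2) is the leverage condition used by Chen, Bai, Zhao and Wu (1992) for strong consistency of $\tilde\beta$. Every kernel of Theorem 3.1 satisfies (K1), and every kernel of bounded variation with compact support satisfies (K2). The normal kernel, which Li (1995) left for further study, satisfies both.

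## 4. Asymptotic theory for general designs and dimensions

By equivariance we assume $\beta=0$ in all proofs. Put

$$\delta=X\tilde\beta,\qquad \tilde e_i=e_i-\delta_i,\qquad s_i=\operatorname{sgn}\tilde e_i\in\{-1,0,1\},$$

and let $\mathcal G$ be the $\sigma$-field generated by $\tilde\beta$ and $s=(s_1,\dots,s_n)$. Define

$$w_i=\frac1{1-F(\delta_i)}\ \text{ if }s_i=1,\qquad w_i=\frac1{F(\delta_i)}\ \text{ if }s_i=-1 .$$

### 4.1. Some lemmas

The first lemma is essentially due to Koenker and Bassett (1978). We give the proof in order to cover ties.

LEMMA 4.1. (1) *If $e$ is replaced by $e^*$ with $\operatorname{sgn}(e_i^*-\delta_i)=s_i$ for all $i$, then $\tilde\beta$ is unchanged.*

(2) *For every $v\in V$, $|\sum_is_iv_i|\le\sum_{s_i=0}|v_i|$.*

(3) *Almost surely, exactly $p$ residuals vanish, and the corresponding $\boldsymbol x_i$ are linearly independent.*

PROOF. For small $u$, the increment of (1.2) from $\tilde\beta$ to $\tilde\beta+u$ is

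$$\sum_{s_i=0}|\boldsymbol x_i'u|-\sum_is_i\boldsymbol x_i'u. \tag{4.1}$$

This is nonnegative, which gives (2).

Call $b'$ better than $b$ if it has a smaller value of (1.2), or has the same value and is lexicographically smaller. By convexity, all points of the segment $(b,b']$ are then better than $b$. Hence $b$ is the selected minimizer if and only if some neighbourhood of $b$ contains no better point. The increment (4.1) is the same for $e$ and $e^*$, so (1) follows.

If the $\boldsymbol x_i$ with $s_i=0$ did not span $R^p$, then (4.1) would be linear, hence zero, along a line through $0$. One direction of this line would contain better points, which is impossible. (So $\tilde\beta$ is the best of finitely many interpolating fits, and is Borel measurable.) Finally, interpolation of a linearly dependent set of rows imposes a nontrivial linear relation on $e$, and this has probability zero. This proves (3). □

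It is convenient to work with $f_n^\circ=(1-p/n)\check f_n$. By Lemma 4.1(3),

$$\tilde f_n(x)=f_n^\circ(x)+\frac p{nh}K(-x/h)\quad\text{for all }x,\ \text{a.s.} \tag{4.2}$$

LEMMA 4.2. (*Conditional Independence*). *Given $\mathcal G$, the nonzero residuals are independent, and $\tilde e_i$ has the density*
$$z\longmapsto w_if(z+\delta_i)1\{s_iz>0\}.$$

PROOF. Fix a sign vector $\sigma$ whose zero set $B$ indexes an invertible $p\times p$ submatrix $X_B$. On $\{s=\sigma\}$ we have $\tilde\beta=b:=X_B^{-1}e_B$, so conditioning on $\tilde\beta$ amounts to fixing $e_B$. For fixed $e_B$, Lemma 4.1(1) shows that the set of $e_{B^c}$ for which $s=\sigma$ is either empty or the whole product
$$\prod_{i\notin B}\{e_i:\sigma_i(e_i-\boldsymbol x_i'b)>0\}.$$
A product measure conditioned on a product set is the product of the conditioned factors. If a factor has probability zero, so has the product; hence the $w_i$ are a.s. finite. □

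The weight $w_i$ is large when $\delta_i$ lies far in a tail of $F$, and we have no bound on $\max_i|\delta_i|$. The next lemma replaces such a bound. Its last step, from product moments to a tail inequality, is a familiar one; compare Panconesi and Srinivasan (1997).

LEMMA 4.3. (*Inequality for the Weights*). *For every design, $\sigma=\pm1$, $\lambda>0$ and $t>0$,*

$$P\Big(\sum_{s_i=\sigma}\log(1+\lambda w_i)>n\lambda+t\Big)\le\exp(-t). \tag{4.3}$$

PROOF. Take $\sigma=1$; the other case is symmetric. Fix a nonempty $J\subset\{1,\dots,n\}$ and fix $e_{J^c}$. Let $\mathcal O$ be the set of $e_J$ for which $s_j=1$ for all $j\in J$.

Suppose that a point of $\mathcal O$ gives the estimate $b$. By Lemma 4.1(1), the whole orthant $\prod_{j\in J}(\boldsymbol x_j'b,\infty)$ lies in $\mathcal O$ and gives the same estimate. Any two such orthants intersect. Therefore, if $\mathcal O$ is not empty, the estimate is a constant $b$ on $\mathcal O$, and $\mathcal O$ is the corresponding orthant. Its probability is $\prod_{j\in J}(1-F(\boldsymbol x_j'b))$, and $\prod_{j\in J}w_j$ equals the reciprocal of this number on $\mathcal O$. Integrating first over $e_J$, we obtain
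$$E\prod_{j\in J}w_j1\{s_j=1\}\le1 .$$
Expanding the product now gives
$$E\prod_{i=1}^n\big(1+\lambda w_i1\{s_i=1\}\big)\le(1+\lambda)^n\le\exp(n\lambda),$$
and Markov's inequality yields (4.3). □

We measure the error of the fit by
$$\Gamma=\frac1n\sum_{i=1}^n\rho(\delta_i),\qquad\rho(t)=\min(t^2,|t|).$$

LEMMA 4.4. (1) *If* (A) *holds and $p/n\to0$, then $\Gamma\to0$ a.s.*

(2) *Under* (B2), *$\Gamma=O_P(p/n)$, and $\Gamma=O((p+\log n)/n)$ a.s.*

(3) *Under* (B1), *$E\Gamma\le Cp/n$ for every design.*

*Parts* (1) *and* (2) *hold for every measurable minimizer of* (1.2).

PROOF. Let $\ell(z,t)=|z-t|-|z|$ and
$$M(t)=E\ell(e_1,t)=\int_0^t(2F(u)-1)\,du .$$
The function $M$ is convex, $1$-Lipschitz, and positive except at $0$. Hence for each $\varepsilon>0$ there is $c_\varepsilon>0$ such that

$$|t|\le\varepsilon+M(t)/c_\varepsilon . \tag{4.4}$$

Under (B) we also have $M\ge c\rho$. Put $Z(v)=\sum_i\{M(v_i)-\ell(e_i,v_i)\}$. Since $\sum_i\ell(e_i,\delta_i)\le0$, we have $\sum_iM(\delta_i)\le Z(\delta)$.

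*Case* (A1). From $\ell(z,t)=|t|-2\min(|z|,|t|)1\{zt>0\}$ we get
$$Z(v)=2\sum_{\sigma=\pm1}\int_0^\infty\sum_{i:\,\sigma v_i>u}\big(1\{\sigma e_i>u\}-P(\sigma e_1>u)\big)\,du .$$
By Lemma 2.2, the nonrandom family of sets $\{i:v_i>u\}$, $v\in V$, $u\in R$, has at most $(3n/(p+1))^{p+1}=\exp(o(n))$ members. By Lemma 2.1(3) and the Borel–Cantelli lemma, the inner sum is therefore $o(n)$ a.s., uniformly in $v$ and $u$. The range $u>T$ contributes at most $2\sum_i(|e_i|-T)_+$ to $Z(v)$. Thus
$$\limsup_n\,n^{-1}\sup_{v\in V}Z(v)\le2E(|e_1|-T)_+\quad\text{a.s.}$$
Letting $T\to\infty$ and using (4.4) and $\rho(t)\le|t|$, we obtain (1).

*Cases* (A2) *and* (B2). We use the standard localization by convexity. Let $V_R=\{v\in V:\sum_iM(v_i)\le R\}$. If $\sum_iM(\delta_i)\ge R$, some point $v$ of the segment $[0,\delta]$ has $\sum_iM(v_i)=R$. By convexity $\sum_i\ell(e_i,v_i)\le0$, so $Z(v)\ge R$. Let $\xi$ be the orthogonal projection of $\zeta$ on $V$. Lemma 2.3 gives

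$$P\Big(\sum_iM(\delta_i)\ge R\Big)\le\Big(\frac4R\Big\|\sup_{v\in V_R}|\xi'v|\Big\|_q\Big)^q. \tag{4.5}$$

Apply Lemma 2.1(2) to the rows of the projection matrix, and to a $1/2$-net of the unit sphere of $V$ with at most $5^p$ points. For $1\le q\le2\log n$ this gives
$$\big\|\max_i|\xi_i|\big\|_q\le C\sqrt{d_n\log n},\qquad\big\||\xi|_2\big\|_q\le C\sqrt{p+q}.$$

Take $R=\varepsilon c_\varepsilon n$ and $q=2\log n$. By (4.4), $\sum_i|v_i|\le2\varepsilon n$ on $V_R$. So the right side of (4.5) is at most $(C\sqrt{d_n\log n}/c_\varepsilon)^q\le n^{-2}$ for large $n$. Hence $\limsup\Gamma\le2\varepsilon$ a.s., which proves (1).

Under (B2), separate the coordinates with $|v_i|\le1$ from the others. This gives
$$|\xi'v|\le|\xi|_2\sqrt{R/c}+\max_i|\xi_i|\,R/c,\qquad v\in V_R .$$
With $R=A(p+q)$ and a large constant $A$, the right side of (4.5) is at most $\exp(-q)$ for large $n$. Taking $q$ fixed, and then $q=2\log n$, proves (2).

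*Case* (B1). We vary one observation at a time; for related leave-one-out arguments see Gibbs, Cherian and Candès (2025). Fix all errors except $e_i$, and let $E_i$ denote integration over $e_i$. By the proof of Lemma 4.3 with $J=\{i\}$, the set of $e_i$ with $s_i=1$ is a half-line $(U,\infty)$ on which $\delta_i=U$. Likewise $s_i=-1$ on a half-line $(-\infty,L)$ on which $\delta_i=L$. Here $-\infty\le L\le U\le\infty$, and $\delta_i=e_i$ on $[L,U]$. So $\delta_i$ is the point of $[L,U]$ nearest to $e_i$.

Let $z_0$ be the point of $[L,U]$ nearest to $0$, and put
$$\pi_i=F(U)-F(L),\qquad\nu=E_i|\delta_i-z_0|\le\min(U-L,\,E|e_1|).$$
Choose $T$ with $M(\pm T)\ge2E|e_1|$. If $|z_0|\ge T$, then $\nu\le M(z_0)/2$. Otherwise $[L,U]\cap[-T-1,T+1]$ has length at least $\min(U-L,1)$, and positivity of $f$ gives $\nu\le C\pi_i$. In both cases $\nu\le M(z_0)/2+C\pi_i$.

Since $\delta_i$ lies between $e_i$ and $z_0$,
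$$E_i\ell(e_i,\delta_i)=M(z_0)-\nu\ge\tfrac12M(z_0)-C\pi_i .$$
Consequently
$$E_iM(\delta_i)\le M(z_0)+\nu\le3E_i\ell(e_i,\delta_i)+4C\pi_i .$$
Each $\ell(e_i,\delta_i)$ is integrable, because $|\tilde e_i|\le\sum_j|e_j|$. Take expectations and sum over $i$. As $\sum_i\ell(e_i,\delta_i)\le0$ and $\sum_iE\pi_i=\sum_iP(s_i=0)=p$, we obtain (3). □

Next we study the conditional mean $m_n(x)=E(f_n^\circ(x)\mid\mathcal G)$. Fix $a\in(0,1]$ with $|F(\pm a)-\frac12|\le\frac14$, and put

$$G_\sigma=\{i:s_i=\sigma,\ |\delta_i|\le a\},\qquad G=G_1\cup G_{-1},\qquad H=\{i:s_i\ne0,\ |\delta_i|>a\},$$

$$Q=\frac1n\sum_{i\in H}\min(w_i,1/h).$$

Note that $w_i\le4$ on $G$ and that $|H|\le n\Gamma/a^2$.

LEMMA 4.5. *Let $f$ be uniformly continuous, with modulus of continuity $\omega$. Let $t>0$ and $\gamma=9\sqrt{t/n}+t/(nh)$. With probability at least $1-2\exp(-t)$ the following hold, with $C$ depending only on $f$ and $K$.*

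(1) $\|m_n-f_h\|+Q\le C\{\gamma+p/n+\Gamma^{1/2}+\omega(\Gamma^{1/4})\}$.

(2) *Under* (S1), $\|m_n-f_h\|\le C(\gamma+p/n+\Gamma^{1/2})$.

(3) *Under* (S2) *with $f(0)>0$,* $\|m_n-f_h\|\le C(\gamma+p/n+\Gamma)$.

PROOF. Put
$$W_\sigma=\frac1n\sum_{i\in G_\sigma}w_i,\qquad D=|W_1+W_{-1}-2|,$$
and let $Q_\sigma$ be the part of $Q$ with $s_i=\sigma$. Take $\lambda=\min(h,\sqrt{t/n})$. Then
$$\log(1+\lambda w_i)\ge\lambda w_i-8\lambda^2\quad(i\in G),\qquad\log(1+\lambda w_i)\ge\tfrac12\lambda\min(w_i,1/h)\quad(i\in H).$$
By Lemma 4.3, with probability at least $1-2\exp(-t)$ we have $W_\sigma+Q_\sigma/2\le1+\gamma$ for both signs. Since $W_1+W_{-1}\ge2-D$, these one-sided bounds imply

$$|W_\sigma-1|\le D+\gamma,\qquad Q\le2D+4\gamma. \tag{4.6}$$

We work on this event.

A uniformly continuous density is bounded. By Lemma 4.2, an index $i\in H$ contributes at most $n^{-1}\min(w_i\|f\|,\|K\|/h)$ to $m_n(x)$. The indices in $G$ contribute $\int K(u)g(x+hu)\,du$, where for $\sigma z>0$
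$$g(z)=W_\sigma f(z)+\psi(z),\qquad\psi(z)=\frac1n\sum_{i\in G_\sigma}w_i\{f(z+\delta_i)-f(z)\}.$$
Hence

$$\|m_n-f_h\|+Q\le C(D+\gamma)+\|\psi\|. \tag{4.7}$$

On $G$ we have $|w_i-2|\le8\|f\|\,|\delta_i|$. Also $n^{-1}\sum_G|\delta_i|\le\Gamma^{1/2}$, $|G|=n-p-|H|$ and $|H|/n\le\Gamma^{1/2}/a$. Therefore $D\le C(p/n+\Gamma^{1/2})$. At most $n\Gamma^{1/2}$ indices of $G$ have $|\delta_i|>\Gamma^{1/4}$, so
$$\|\psi\|\le4\omega(\Gamma^{1/4})+4\|f\|\Gamma^{1/2}.$$
Under (S1) we have directly $\|\psi\|\le C\Gamma^{1/2}$. This proves (1) and (2).

For (3), put $\Lambda=p/n+\Gamma$ and $T_\sigma=n^{-1}\sum_{G_\sigma}\delta_i$. We have $|z|\le1+\rho(z)$ always, and $|z|\le\rho(z)/a$ for $|z|>a$. Hence $\sum_{i\notin G}|\delta_i|\le Cn\Lambda$. Lemma 4.1(2), with $v=\delta$ and with $v=\mathbf 1$, now gives
$$T_1-T_{-1}=O(\Lambda),\qquad2|G_\sigma|/n=1+O(\Lambda).$$
On $G_\sigma$, Taylor's formula gives $w_i=2+4f(0)\sigma\delta_i+O(\delta_i^2)$. Thus

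$$W_\sigma=1+4f(0)\sigma T_\sigma+O(\Lambda). \tag{4.8}$$

Adding (4.8) over the two signs shows that $D=O(\Lambda)$. Then (4.6) and (4.8) show that $T_\sigma=O(\Lambda+\gamma)$. Finally $\psi(z)=2f'(z)T_\sigma+O(\Gamma)$, uniformly for $\sigma z>0$, and (3) follows from (4.7). □

LEMMA 4.6. *Let $f$ be uniformly continuous, and assume* (A) *and $p/n\to0$.*

(1) *If* (K2) *holds and $nh/\log n\to\infty$, then a.s.*
$$\|m_n-f\|\to0,\qquad\|f_n^\circ-m_n\|=O\big(\sqrt{\log n/(nh)}\big).$$

(2) *If $nh\to\infty$, then $\|m_n-f\|\xrightarrow{P}0$, and $Z_n(x):=\sqrt{nh}\,(f_n^\circ(x)-m_n(x))=O_P(1)$ for each $x$. If also $f(x)>0$, then*
$$Z_n(x)\xrightarrow{L}N\Big(0,\ f(x)\int K^2\Big).$$

PROOF. We have $\|f_h-f\|\to0$. The assertions on $\|m_n-f\|$ therefore follow from Lemmas 4.4(1) and 4.5(1), with $t=2\log n$ in case (1) and with $t$ fixed but arbitrary in case (2). In case (2) we also get $Q\xrightarrow{P}0$.

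(1) By linearity we may assume that $K$ is unimodal. Let $N(I)$ be the number of nonzero residuals in an interval $I$, and let $\mu(I)=E(N(I)\mid\mathcal G)$. Given $\mathcal G$, cut the line into $n-p$ intervals of $\mu$-measure one. Apply Lemma 2.1(1), with $t=4\log n$, to the at most $n^2$ unions of consecutive pieces. Every interval lies between two such unions, the smaller possibly empty, whose measures differ by at most $2$. So with probability at least $1-2n^{-2}$,
$$|N(I)-\mu(I)|\le C\big(\sqrt{\mu(I)\log n}+\log n\big)\quad\text{for all intervals }I.$$
Put $I=x+h\{K>y\}$ and integrate over $0<y<\|K\|$. The Cauchy–Schwarz inequality gives
$$nh\,|f_n^\circ(x)-m_n(x)|\le C\big(\sqrt{nh\,m_n(x)\log n}+\log n\big)\quad\text{for all }x.$$
Since $\|m_n\|=O(1)$ a.s., the Borel–Cantelli lemma completes the proof of (1).

(2) Let $Y_i=K((\tilde e_i-x)/h)$. By Lemma 4.2,
$$\operatorname{var}(Z_n(x)\mid\mathcal G)=\frac1{nh}\sum_{s_i\ne0}E(Y_i^2\mid\mathcal G)-\frac1{nh}\sum_{s_i\ne0}\{E(Y_i\mid\mathcal G)\}^2 .$$
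The first term tends to $f(x)\int K^2$ in probability, by the convergence of $m_n$ for the kernel $K^2/\int K^2$. We have $E(Y_i\mid\mathcal G)\le Ch$ on $G$, and $E(Y_i\mid\mathcal G)\le Ch\min(w_i,1/h)\le C$ on $H$. So the second term is at most $C(h+Q)$, which tends to zero in probability. This proves $Z_n(x)=O_P(1)$. The summands of $Z_n(x)$ are conditionally independent, centred and bounded by $\|K\|/\sqrt{nh}$. The Berry–Esseen inequality, applied conditionally, gives the normal limit. □

### 4.2. Main results

THEOREM 4.1. (*Necessary and Sufficient Conditions for Uniform Consistency*). *Let $f$ be uniformly continuous and $h\to0$, and assume* (A) *and* (K1).

(1) *The following are equivalent:*
$$\frac{nh}{p+\log n}\to\infty;\qquad\|\tilde f_n-f\|\to0\ \ a.s.;\qquad\|\tilde f_n-f\|\xrightarrow{P}0 .$$

(2) *If $p/n\to0$, the following are equivalent:*
$$\frac{nh}{\log n}\to\infty;\qquad\|\check f_n-f\|\to0\ \ a.s.;\qquad\|\check f_n-f\|\xrightarrow{P}0 .$$

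PROOF. *Sufficiency.* In view of (4.2), it is enough to show that

$$p/n\to0\ \text{ and }\ nh/\log n\to\infty\quad\Longrightarrow\quad\|f_n^\circ-f\|\to0\ \text{ a.s.} \tag{4.9}$$

As in Devroye and Wagner (1980), we approximate $K$ by step functions. For an integer $l\ge1$, let $f_{n,l}^\circ$ be the estimator with kernel $l\,1_{[0,1/l)}$. Lemma 4.6(1) gives $\|f_{n,l}^\circ-f\|\to0$ a.s.

Let $K_l^+$ and $K_l^-$ equal the supremum and the infimum of $K$ on each interval $[j/l,(j+1)/l)$. The estimator formed with $K_l^\pm$ is
$$\sum_jc_j^\pm f_{n,l}^\circ(x+hj/l),\qquad c_j^\pm\ge0,\quad\sum_jc_j^\pm=\int K_l^\pm<\infty .$$
It converges uniformly to $f\int K_l^\pm$ a.s., because $\sum_jc_j^\pm\omega(h|j|/l)\to0$. These two estimators enclose $f_n^\circ$. By (K1) and dominated convergence, $\int K_l^\pm\to1$ as $l\to\infty$. This proves (4.9).

*Necessity.* Suppose that the estimator in question converges uniformly in probability. Since $\|\tilde f_n\|\ge p\|K\|/(nh)$, in case (1) the ratio $p/(nh)$ is bounded. In case (2) we use $\|\check f_n\|\ge\|K\|/(nh)$. So in both cases $p/n\to0$ and $\liminf nh>0$. Both estimators dominate $f_n^\circ$, hence

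$$\sup_x\,(f_n^\circ(x)-f(x))_+\xrightarrow{P}0. \tag{4.10}$$

Assume that $nh\le A\log n$ along a subsequence, to which we now restrict $n$. By (K1), $K\ge\kappa>0$ on some interval $[u_0,u_0+\eta]$. Put $c_0=1-\exp(-\eta\kappa/48)$, and take $\varepsilon>0$ so small that
$$8\varepsilon A\log(1/c_0)\le\kappa/2,\qquad2\varepsilon<\sup_{x>0}f(x).$$
Since $f$ is continuous and vanishes at infinity, there are a compact interval $J\subset(0,\infty)$ of positive length and $a'\in(0,a]$ such that $\varepsilon\le f\le3\varepsilon$ within distance $a'$ of $J$.

The interval $J$ contains at least $c/h$ disjoint cells $[z,z+\eta h)$. Let $k=\lceil4\varepsilon nh/\kappa\rceil$. If such a cell contains $k$ residuals and $n$ is large, then at $x=z-hu_0$

$$f_n^\circ(x)\ge4\varepsilon\ge f(x)+\varepsilon. \tag{4.11}$$

The $\mathcal G$-measurable set $G^*=\{i:s_i=1,\ |\delta_i|\le a'\}$ contains every $i$ with $e_i>a'$ and $|\delta_i|\le a'$. By Lemma 4.4(1) and the law of large numbers, $|G^*|\ge n/5$ with probability tending to one. Condition on $\mathcal G$ on this event. Since $k=O(\log n)$, we can divide $G^*$ into $k$ blocks of size at least $n/(6k)$. Each residual indexed by $G^*$ has conditional density at least $\varepsilon$ on $J$. So a given block puts a point in a given cell with probability at least
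$$1-\exp\{-\varepsilon\eta nh/(6k)\}.$$

If $k=1$, this probability is bounded away from zero. If $k\ge2$, then $k\le8\varepsilon nh/\kappa$, the probability is at least $c_0$, and $c_0^k\ge n^{-1/2}$. The blocks are independent. In either case, then, a given cell contains at least $k$ residuals with probability at least $n^{-1/2}$ for large $n$. By Lemma 2.4, the conditional probability that no cell does so is at most
$$\exp\{-c/(h\sqrt n)\}\le\exp\{-c\sqrt n/(A\log n)\}\to0 .$$
Thus (4.11) contradicts (4.10), and $nh/\log n\to\infty$.

In case (1), (4.9) now applies, and (4.2) gives $p\|K\|/(nh)=\|\tilde f_n-f_n^\circ\|\to0$. □

THEOREM 4.2. (*Uniform Rates*). *Assume* (B), (S) *and* (K2), *and let $p/n\to0$ and $nh/\log n\to\infty$. Put $a_n=\sqrt{\log n/(nh)}+r_n$. Then*

$$\|\check f_n-f_h\|=O_P(a_n),\qquad\|\tilde f_n-f_h\|=\frac{p\|K\|}{nh}+O_P(a_n). \tag{4.12}$$

*Under* (B2), *both remainders are $O(a_n)$ almost surely.*

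PROOF. Use Lemma 4.5(2) or (3) with $t=2\log n$, so that $\gamma=O(a_n)$, and bound $\Gamma$ by Lemma 4.4(2) or (3). Together with Lemma 4.6(1), this gives $\|f_n^\circ-f_h\|=O_P(a_n)$, and the same bound a.s. under (B2). The assertions follow from (4.2) and from $\|\check f_n-f_n^\circ\|=O(p/n)$ a.s. □

THEOREM 4.3. (*Asymptotic Normality*). *Assume* (B) *and* (S), *and let $p/n\to0$ and $nh\to\infty$. Let $K$ be any bounded density, and put $v(x)=f(x)\int K^2$.*

(1) *If $f(x)>0$ and $nhr_n^2\to0$, then*

$$\sqrt{nh}\,\big(\check f_n(x)-f_h(x)\big)\xrightarrow{L}N(0,v(x)). \tag{4.13}$$

*Under these conditions,* (4.13) *holds for $\tilde f_n$ if and only if $pK(-x/h)/\sqrt{nh}\to0$.*

(2) *If* (S2) *holds and $K(0)>0$, then*
$$\sqrt{nh}\,\big(\tilde f_n(0)-f_h(0)\big)\xrightarrow{L}N(0,v(0))\quad\Longleftrightarrow\quad\frac{p^2}{nh}\to0 .$$

PROOF. For fixed $t$ we have $\sqrt{nh}\,\gamma=9\sqrt{th}+t/\sqrt{nh}\to0$. So Lemmas 4.4 and 4.5 give
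$$\sqrt{nh}\,\big(f_n^\circ(x)-f_h(x)\big)=Z_n(x)+O_P(\sqrt{nh}\,r_n)+o_P(1).$$
Also $\check f_n(x)-f_n^\circ(x)=O_P(p/n)=O_P(r_n)$. Part (1) follows from Lemma 4.6(2) and (4.2). Under (S2), the same expansion gives
$$\sqrt{nh}\,\big(\tilde f_n(0)-f_h(0)\big)=Z_n(0)+\frac p{\sqrt{nh}}\{K(0)+O_P(h)\}+o_P(1),$$
which proves (2). □

### 4.3. Remarks

First let $p$ be fixed. Theorem 4.1 replaces the requirement $h\gg n^{-1/2}\log n$ of Theorem 3.1 by the necessary and sufficient one, $h\gg n^{-1}\log n$. Under (B2), (S1), (K2) and $\int|u|K(u)\,du<\infty$, we have $\|f_h-f\|=O(h)$. The choice $h=(\log n/n)^{1/3}$ then gives $\|\tilde f_n-f\|=O((\log n/n)^{1/3})$ a.s., in place of $n^{-1/4}\log n$. Normality about $f_h$ needs only $h\to0$ and $nh\to\infty$. Note that our smoothness conditions are global, whereas the pointwise results of Li (1995) use local ones.

Next let $p$ grow, with $p/n\to0$. Assume (B), (S2) and (K2), with $K$ symmetric and of finite variance, so that $\|f_h-f\|=O(h^2)$. Take $h=(\log n/n)^{1/5}$. By (4.12), $\tilde f_n$ attains in probability the rate $(\log n/n)^{2/5}$ of directly observed errors if and only if $p=O(n^{2/5}\log^{3/5}n)$. The estimator $\check f_n$ attains it whenever $p=O(n^{3/5}\log^{2/5}n)$. Under (B1), the only condition on the design in these statements is that the model contain an intercept.

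## 5. Some related topics

### 5.1. Estimation of $f(0)$

Standard errors and tests based on $\tilde\beta$ involve $[2f(0)]^{-1}$, and Li (1995) proposed to insert $\tilde f_n(0)$. Lemma 4.6(2) and (4.2) give the following at once.

THEOREM 5.1. *Let $f$ be uniformly continuous, and assume* (A), *$p/n\to0$ and $nh\to\infty$. Then*
$$\check f_n(0)\xrightarrow{P}f(0),\qquad\tilde f_n(0)-\frac{pK(0)}{nh}\xrightarrow{P}f(0).$$

So, for $K(0)>0$, the proposal $\tilde f_n(0)$ overestimates $f(0)$ unless $p=o(nh)$, while $\check f_n(0)$ is free of this restriction.

### 5.2. Arbitrary choice among the minimizers

Li (1995) allows any measurable minimizer of (1.2). Lemma 4.2 need not hold for such a choice, but a standard counting argument applies, at the price of a logarithm. Let $f_n^*$ be defined as $\tilde f_n$ from any measurable minimizer, and let $\delta^*$ be the corresponding error of the fit.

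THEOREM 5.2. (1) *Under the assumptions of Theorem* 4.1, *$nh/(p\log n)\to\infty$ implies $\|f_n^*-f\|\to0$ a.s.*

(2) *If $f$ is bounded and* (B2) *and* (K2) *hold, then $\|f_n^*-\tilde f_n\|=O(p\log n/(nh))$ a.s.*

PROOF. For $u,v\in V+R\mathbf 1$, let $N(u,v)=\#\{i:u_i<e_i<v_i\}$ and $\mu(u,v)=EN(u,v)$. Fix $\eta\in(0,1]$. We claim that a.s., for all large $n$ and all $u,v$,

$$N\le(1+\eta)\mu+C\eta^{-1}p\log n,\qquad\mu\le(1+\eta)N+C\eta^{-1}p\log n. \tag{5.1}$$

Let $N'$ be computed from an independent copy $e'$ of $e$, and let $\lambda=\eta/3$. By Jensen's inequality, both $E\sup\exp\{\lambda(N-(1+\eta)\mu)\}$ and $E\sup\exp\{\lambda(\mu-(1+\eta)N)\}$ are at most
$$E\sup_{u,v}\exp\{\lambda(N-(1+\eta)N')\}.$$
Condition on the unordered pairs $\{e_i,e_i'\}$. By Lemma 2.2, the pairs $(u,v)$ produce at most $(6n)^{2(p+1)}$ patterns of the $2n$ indicators. For each pattern, the expectation over the independent orderings is a product of factors equal to $1$, to $\exp(-\eta\lambda)$, or to
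$$\tfrac12\{\exp(\lambda)+\exp(-(1+\eta)\lambda)\}\le\exp(-\eta\lambda/2+9\lambda^2/8)\le1 .$$
Markov's inequality and the Borel–Cantelli lemma give (5.1). By moving $u$ and $v$ along $\mathbf 1$ and using the continuity of $F$, we may also include endpoints in the count $N$.

(1) Take $u=\delta^*+x\mathbf 1$ and $v=u+(h/l)\mathbf 1$. By Lemma 4.4(1) and uniform continuity, $\mu(u,v)=(nh/l)(f(x)+o(1))$ a.s., uniformly in $x$. Since $\eta$ is arbitrary, (5.1) proves the assertion for the kernel $l\,1_{[0,1/l)}$. The step function argument of Theorem 4.1 extends it to (K1).

(2) No $e_i$ lies strictly between $\delta_i$ and $\delta_i^*$, since otherwise the midpoint of the two minimizers would have a smaller value of (1.2). So (5.1) gives $\sum_i|F(\delta_i)-F(\delta_i^*)|=O(p\log n)$. By Lemma 4.4(2), for all but $O(p+\log n)$ indices both $\delta_i$ and $\delta_i^*$ lie in a fixed interval about $0$ on which $f\ge f(0)/2$. Hence
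$$\sup_z\sum_i|F(z+\delta_i)-F(z+\delta_i^*)|=O(p\log n).$$
By (5.1) again, the numbers of residuals of the two fits in an interval differ by $O(p\log n)$, uniformly over all intervals. Integration over the level sets of the unimodal components of $K$ gives (2). □

For fixed $p$, therefore, $nh/\log n\to\infty$ suffices for every measurable minimizer, and Theorem 3.1(1) is contained in Theorem 5.2(1). For growing $p$, we do not know whether the logarithm in Theorem 5.2 can be removed.

## 6. Examples

EXAMPLE 6.1. (*The first moment is necessary for arbitrary designs*). Let $p=1$, $\boldsymbol x_1=\dots=\boldsymbol x_{n-1}=1$ and $\boldsymbol x_n=n$. The unique minimizer is $e_n/n$, so $\tilde e_i=e_i-e_n/n$ for $i<n$. If $E|e_1|=\infty$, then $\limsup|e_n|/n=\infty$ a.s. Along a subsequence, the mass that $\tilde f_n$ or $\check f_n$ gives to any bounded interval then tends to zero. So neither estimator is uniformly strongly consistent, whatever $h\to0$ is used.

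EXAMPLE 6.2. (*The condition $p/n\to0$ in Theorem* 4.1(2)). Given $p<n$, let $k=\min(p,n-p)$. Give each of $k$ pairs of observations, and each of $p-k$ single observations, its own location parameter. Let the remaining $n-p-k$ rows of $X$ be zero. Each pair yields one zero residual and one positive residual. The proportion of negative residuals among the nonzero ones therefore has mean
$$\frac{n-p-k}{2(n-p)}\le\frac12-\frac p{2n}.$$
By Scheffé's theorem and $h\to0$, uniform consistency of $\check f_n$ would force this proportion to tend to $1/2$ in probability. So it requires $p/n\to0$.

EXAMPLE 6.3. (*The term $r_n=p/n$ is sharp*). Take a one-way layout with $p$ groups of size $m=n/p=2k+1\to\infty$, standard normal errors, and $K$ with compact support. Then (B1) and (S2) hold. Let $B_j$ be the value of $F$ at the median error of group $j$. The $B_j$ are independent $\mathrm{Beta}(k+1,k+1)$ variables. Put $\phi(b)=f_h(1+F^{-1}(b))$. For small $h$, Lemma 4.2 gives
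$$m_n(1)=\frac1p\sum_{j=1}^pY_j,\qquad Y_j=\frac km\,\frac{\phi(B_j)}{1-B_j}.$$

Comparison of beta densities shows that $EY_j=E\phi(B)$ with $B\sim\mathrm{Beta}(k+1,k)$. Here
$$E(B-\tfrac12)=\frac1{2m},\qquad E(B-\tfrac12)^2=\frac1{4m},\qquad E|B-\tfrac12|^3=O(m^{-3/2}).$$
The function $\phi$ is bounded, and its first three derivatives are bounded on $[\frac14,\frac34]$, uniformly in $h$. Moreover $\phi'(\frac12)\to-\sqrt{2\pi}f(1)$ and $\phi''(\frac12)\to0$. Therefore
$$Em_n(1)=f_h(1)-\frac pn\big\{\sqrt{\pi/2}\,f(1)+o(1)\big\}.$$

Next, $|Y_j-2(k/m)f_h(1)|\le C|B_j-\frac12|/(1-B_j)$. Since $E(B_j-\frac12)^4=O(m^{-2})$ and $E(1-B_j)^{-4}=O(1)$, we get $\operatorname{var}m_n(1)=O(1/n)$. It follows that
$$\sqrt{nh}\,\big(\tilde f_n(1)-f_h(1)\big)=Z_n(1)-p\sqrt{h/n}\,\big\{\sqrt{\pi/2}\,f(1)+o_P(1)\big\}+o_P(1).$$
The same holds for $\check f_n$, with $\sqrt{\pi/2}-1$ in place of $\sqrt{\pi/2}$. For this design, (4.13) at $x=1$ thus holds for either estimator if and only if $p^2h/n\to0$. This is exactly the condition $nhr_n^2\to0$ of Theorem 4.3 under (S2).
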